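# A Short Convergence Proof for Fully Quantized Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed gradient descent can converge linearly even though the machines exchange only quantized gradient differences. Kunstner [2017, Theorem 12] states an explicit rate for this method with step-size $1/\beta$, condition number $\kappa$ and quantization variance $b<4/(13\kappa+1)$. By adding two elementary inequalities, we prove the rate $\max\{1-\kappa^{-1},\,2b+\sqrt{4b^2+b}\}$ for every $b<1/5$. This gives the original theorem, with its printed constants, for all $\kappa\ge 19/13$. For each smaller $\kappa$, the printed statement is false for some $b$. Our bound implies it for every pair $(\kappa,b)$ at which it is true, and implies its corrected form for all $\kappa\geq 1$.

## 1 Introduction

Suppose that $M$ machines cooperate to find

$$x^*=\arg\min_{x\in\mathbb R^D} f(x),\qquad f=\frac1M\sum_{m=1}^M f_m,$$

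where $f_m$ is known only to machine $m$. Quantizing the local gradients saves communication, but adds noise that persists at the optimum. Kunstner [2017] removes this noise by keeping a running estimate of each local gradient and quantizing only its correction. His analysis bounds the current error by a weighted sum of all past optimality gaps, and then runs an induction over the whole history.

The closest later work is the analysis of EF21 by Richtárik et al. [2021], the simplest we know for this iteration. It replaces the history by a potential function, but needs a tuned Young inequality and a step-size below $1/\beta$.

The proof given here needs neither. One inequality bounds the next optimality gap, and another bounds the next vectors to be quantized. The squared gradient norm cancels when they are added, and what remains is the contraction.

The paper has four further parts.

Section 2 fixes the assumptions and bounds one exact gradient step.

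Section 3 describes the algorithm and its earlier analyses, and gives a counterexample to the printed theorem for small $\kappa$.

Section 4 contains the proof and recovers the original constants.

Section 5 states what is settled and what is left open.

## 2 Background on Convex Optimization

### 2.1 Problem definition

**Definition 1** ($\beta$-smoothness)**.** *A differentiable function $f$ is $\beta$-smooth if $\|\nabla f(x)-\nabla f(z)\|\le\beta\|x-z\|$ for all $x,z$. It then satisfies*

$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\frac\beta2\|z-x\|^2 .$$

**Definition 2** ($\alpha$-strong convexity)**.** *A function $f$ is $\alpha$-strongly convex, with $\alpha>0$, if $f-\frac\alpha2\|\cdot\|^2$ is convex. That is, for all $z,w$ and $r\in[0,1]$,*

$$f(rz+(1-r)w)\le rf(z)+(1-r)f(w)-\frac\alpha2r(1-r)\|z-w\|^2 .$$

Throughout, each $f_m$ is $\beta$-smooth, and hence so is $f$. We assume that $f$ is $\alpha$-strongly convex. The original theorem also assumes that each $f_m$ is convex, which we do not need. We write $\kappa=\beta/\alpha$ and $h(x)=f(x)-f(x^*)$.

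### 2.2 Gradient methods

Strong convexity improves the usual descent inequality by a factor $r$.

**Lemma 3** (Progress of an exact step)**.** *Let $0<r\le1$ with $r\ge1-\kappa^{-1}$, and let $y=x-\frac1\beta\nabla f(x)$. Then*

$$h(y)\le r\Big(h(x)-\frac1{2\beta}\|\nabla f(x)\|^2\Big).$$

**Proof:** Define $z$ by $y=rz+(1-r)x^*$. Then

$$h(y)\overset{(1)}{\le} r\Big(h(z)-\frac\beta2\|z-y\|^2\Big)\overset{(2)}{\le} r\Big(h(x)-\frac1{2\beta}\|\nabla f(x)\|^2\Big).$$

- (1) is Definition 2 with $w=x^*$, using $\alpha\ge\beta(1-r)$ and $(1-r)(z-x^*)=z-y$.
- (2) is the upper bound of Definition 1, with the square completed in $z$. □

We claim no novelty for this inequality, which can also be derived from the interpolation conditions of Taylor et al. [2017]. Comparing a gradient step with a point on a line through $x^*$ is a classical device; see Nesterov [2013].

## 3 Previous Work on Quantization

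### 3.1 Quantization with feedback

Following Alistarh et al. [2016], a quantization operator $Q_b$ is a random map with

$$\mathbb E[Q_b(v)]=v,\qquad \mathbb E\|Q_b(v)-v\|^2\le b\|v\|^2 .$$

Each call has these properties conditionally on the preceding iterations. Calls made by different machines in the same iteration may be dependent. We take $b>0$, since the bounds for $b=0$ follow by letting $b\to0$.

**Algorithm 1** (QDGD-F, Kunstner [2017], with step-size $1/\beta$)**.** Given $x_0$, set $G_0^{(m)}=\nabla f_m(x_0)$. For $k\ge0$, let

$$x_{k+1}=x_k-\frac1{\beta M}\sum_{m=1}^M G_k^{(m)},\qquad G_{k+1}^{(m)}=G_k^{(m)}+Q_b\big(\nabla f_m(x_{k+1})-G_k^{(m)}\big).$$

### 3.2 Earlier results

**Claim 4** (Kunstner [2017], Theorem 12, as printed)**.** *Let the $f_m$ be convex and $b<\frac4{13\kappa+1}$. Then Algorithm 1 satisfies $\mathbb E[h(x_k)]\le c^kh(x_0)$ for all $k$, where*

$$c=\tfrac12\Big(a+\sqrt{a^2+b(1+\kappa^{-1})}\Big),\qquad a=1-\kappa^{-1}+3b .$$

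Several later works study compressed gradient differences. None of the results below contains Claim 4, and we use none of them.

- DIANA [Mishchenko et al., 2019; Horváth et al., 2019] allows any $b$, but damps the update of $G^{(m)}_k$. Theorem 1 of the latter paper requires a damping factor of at most $1/(1+b)$.
- EF21 [Richtárik et al., 2021] is the iteration above with possibly biased compressors. With smoothness constants $\beta$, its Theorem 2 requires a step-size of at most $\frac1\beta\big(1+\frac{\sqrt{2b}}{1-\sqrt b}\big)^{-1}$.
- EF-BV [Condat et al., 2022, Theorem 1] unifies these two methods, again with a step-size below $1/\beta$.
- Berg Thomsen et al. [2026, Theorem 3.1] give a tight analysis of EF21 at step-size $\frac2{\alpha+\beta}\cdot\frac{1-\sqrt b}{1+\sqrt b}$. They assume that every $f_m$ is strongly convex, and measure progress by gradient norms and estimation errors.

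### 3.3 Issue with the printed theorem

The original proof arrives at the condition $c^2\ge ac+b(1+\kappa^{-1})$, and loses a factor $4$ in the discriminant when solving it. Solving it correctly gives the following rate and range.

**Claim 5** (Corrected form of Claim 4)**.** *If $b<\frac1{4\kappa+1}$, then $\mathbb E[h(x_k)]\le\tilde c^{\,k}h(x_0)$ for all $k$, where*

$$\tilde c=\tfrac12\Big(a+\sqrt{a^2+4b(1+\kappa^{-1})}\Big).$$

The lost factor affects the truth of the statement. To see this, define

$$\rho(b)=2b+\sqrt{4b^2+b}.$$

This function is increasing, and $\rho(1/5)=1$. For $t\ge0$,

$$t\ge\rho(b)\iff b(1+4t)\le t^2. \tag{$*$}$$

**Proposition 6** (Lower bound on the rate)**.** *For all $0<\alpha\le\beta$ and $b>0$, there are a quadratic problem with $M=1$ and an operator $Q_b$ for which $\mathbb E[h(x_k)]/\rho(b)^k$ tends to a positive limit.*

**Proof:** Take $f(u,v)=\frac12(\beta u^2+\alpha v^2)$ and $x_0=(1,0)$. Let $Q_b(w)=(1\pm\sqrt b)w$, with a fresh uniform sign at each call. The second coordinate stays zero, so we drop it. The iterates do not depend on $\beta$, so we set $\beta=1$.

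The error $e_k=G_k-x_k$ has mean zero given $x_k$, and

$$x_{k+1}=-e_k,\qquad e_{k+1}=\pm\sqrt b\,(x_{k+1}-G_k)=\mp\sqrt b\,(x_k+2e_k).$$

Hence $p_k=\mathbb E[x_k^2]=\mathbb E[h(x_k)]/h(x_0)$ satisfies

$$p_0=1,\qquad p_1=0,\qquad p_{k+2}=b\,(p_k+4p_{k+1}).$$

The characteristic roots are $\rho=\rho(b)$ and $-\sigma$, where $\sigma=\rho-4b\in(0,\rho)$. Therefore $p_k=\big(\sigma\rho^k+\rho(-\sigma)^k\big)/(\rho+\sigma)$, and $p_k/\rho^k\to\sigma/(\rho+\sigma)>0$. □

If $\kappa<19/13$, then $\frac4{13\kappa+1}>\frac15$. Claim 4 then admits values of $b$ for which the expected gap diverges, such as $b=1/4$ when $\kappa=1$.

The example also shows that repairing the discriminant does not repair the original proof. Step (7) of Lemma 11 in Kunstner [2017] drops the cross term between a quantization error and the next change in the gradient, although that change depends on the error. Here the step would bound $\mathbb E[(G_k-x_{k+1})^2]=p_k+4p_{k+1}$ by $p_k+2p_{k+1}$.

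## 4 Main Contribution

We handle the cross term by comparing $x_{k+1}$ with the point that an exact step would have reached,

$$y_k=x_k-\tfrac1\beta\nabla f(x_k).$$

This point is fixed before the quantization error at step $k$ is drawn. Xiao and Zhang [2014] use such a comparison in their analysis of proximal SVRG. Adding an estimation error to the optimality gap to form a potential follows Richtárik et al. [2021].

### 4.1 Convergence proof

Define the errors, their average, and the mean squared size of the vectors being quantized:

$$e_k^{(m)}=G_k^{(m)}-\nabla f_m(x_k),\qquad e_k=\frac1M\sum_{m}e_k^{(m)},\qquad R_k=\frac1M\sum_m\mathbb E\big\|\nabla f_m(x_k)-G_{k-1}^{(m)}\big\|^2,$$

with $R_0=0$. Then $x_{k+1}=y_k-e_k/\beta$. All second moments are finite by induction on $k$.

We have $e_0^{(m)}=0$, and for $k\geq 1$ the vector $e_k^{(m)}$ is the error of one call to $Q_b$. The two properties of $Q_b$, with Jensen's inequality, give

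$$\mathbb E\big[e_k^{(m)}\,\big|\,x_k\big]=0, \tag{U}$$

$$\mathbb E\|e_k\|^2\le\frac1M\sum_m\mathbb E\big\|e_k^{(m)}\big\|^2\le bR_k. \tag{V}$$

**Lemma 7** (Second moment of the vectors being quantized)**.** *For all $k\ge0$,*

$$R_{k+1}\le\mathbb E\|\nabla f(x_k)\|^2+4bR_k .$$

**Proof:** Fix $m$ and let $d=\nabla f_m(x_{k+1})-\nabla f_m(x_k)$. The next vector that machine $m$ quantizes is $d-e_k^{(m)}$, and

$$\begin{aligned}
\mathbb E\big\|d-e_k^{(m)}\big\|^2
&\overset{(1)}{=}\mathbb E\Big[\|d\|^2-2\big\langle\nabla f_m(x_{k+1})-\nabla f_m(y_k),\,e_k^{(m)}\big\rangle+\big\|e_k^{(m)}\big\|^2\Big]\\
&\overset{(2)}{\le}\mathbb E\Big[\|\nabla f(x_k)+e_k\|^2+2\|e_k\|\,\big\|e_k^{(m)}\big\|+\big\|e_k^{(m)}\big\|^2\Big]\\
&\overset{(3)}{\le}\mathbb E\Big[\|\nabla f(x_k)\|^2+2\|e_k\|^2+2\big\|e_k^{(m)}\big\|^2\Big].
\end{aligned}$$

- (1) expands the square and replaces $\nabla f_m(x_k)$ by $\nabla f_m(y_k)$ in the cross term. Both are functions of $x_k$, so by (U) neither contributes to its expectation.
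- (2) uses Cauchy–Schwarz and, twice, the Lipschitz bound on $\nabla f_m$.
- (3) uses (U) on the first term and $2st\le s^2+t^2$ on the second.

Average over $m$ and apply (V). □

**Theorem 8** (Convergence of QDGD-F)**.** *Let $f_1,\dots,f_M$ be $\beta$-smooth, let their average $f$ be $\alpha$-strongly convex, and let $b<1/5$. Then Algorithm 1 satisfies, for all $k\geq 0$,*

$$\mathbb E[h(x_k)]\le r^k\,h(x_0),\qquad r=\max\{1-\kappa^{-1},\ \rho(b)\}<1 .$$

**Proof:** Let $H_k=2\beta\,\mathbb E[h(x_k)]$. Then

$$H_{k+1}\overset{(1)}{\le}\mathbb E\Big[2\beta h(y_k)-2\langle\nabla f(y_k),e_k\rangle+\|e_k\|^2\Big]\overset{(2)}{\le} rH_k-r\,\mathbb E\|\nabla f(x_k)\|^2+bR_k,$$

where (1) is smoothness at $y_k$, and (2) applies Lemma 3, (U) and (V) to the three terms in turn. Adding $r$ times Lemma 7 cancels the gradient:

$$H_{k+1}+rR_{k+1}\le rH_k+b(1+4r)R_k\overset{(*)}{\le} r\,(H_k+rR_k).$$

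Since $R_0=0$ and $R_k\ge0$, we get $H_k\le r^kH_0$. □

### 4.2 Recovering the original constants

It remains to compare $r$ with $c$ and $\tilde c$.

**Corollary 9** (Every true case of the original theorem)**.**

1. *For given $\kappa\ge1$ and $b<\frac4{13\kappa+1}$, Claim 4 holds if and only if $c\ge\rho(b)$. In that case $r\le c$, so it follows from Theorem 8.*
2. *Claim 4 holds over its whole range of $b$ if and only if $\kappa\ge19/13$.*
3. *Claim 5 holds for every $\kappa\ge1$.*

**Proof:** Write $q=\kappa^{-1}$. The numbers $c$ and $\tilde c$ are the positive roots of

$$t^2-at-\tfrac14b(1+q)\qquad\text{and}\qquad t^2-at-b(1+q).$$

Both are at least $a\ge1-q$. The bound on $b$ in each claim says that its polynomial is positive at $t=1$, so the corresponding root is below $1$.

*Part 1.* If $c\ge\rho(b)$, then $c\ge r$. If $c<\rho(b)$, Proposition 6 is a counterexample.

*Part 2.* Necessity was shown in Section 3.3. The equation for $c$ reads $b(12c+1+q)=4c(c-1+q)$, which gives

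$$(12c+1+q)\big(c^2-b(1+4c)\big)=(13-19q)\,c^2+4c(1-c)(1-q+c).$$

The right side is nonnegative when $q\le13/19$, so $c\ge\rho(b)$ by $(*)$.

*Part 3.* The equation for $\tilde c$ gives

$$\tilde c^{\,2}-b(1+4\tilde c)=(1-q)(1-b)\,\tilde c+qb\,(1-\tilde c)\ge0 .$$

Hence $\tilde c\ge r$ by $(*)$, and Theorem 8 applies. □

**Comparing the bounds.** By $(*)$, the method keeps the textbook rate $1-\kappa^{-1}$ of exact gradient descent whenever $b\le(1-\kappa^{-1})^2/(5-4\kappa^{-1})$. In the example $\kappa=200$ of Kunstner [2017], this allows $b=0.198$. Claim 4 requires $b<0.0016$ and gives a slower rate.

**Comparing the proofs.** The whole convergence argument is Lemma 3, Lemma 7 and the two displays in the proof of Theorem 8. Table 1 sets it beside the earlier arguments.

| Analysis | Step-size | Control of the error | Closing step |
|---|---|---|---|
| Kunstner [2017] | $1/\beta$ | Unrolled over all past gaps, using co-coercivity at $x^*$ | Induction over the history, with two geometric sums |
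| Richtárik et al. [2021] | $<1/\beta$ | Young's inequality with a parameter to optimize | Step-size chosen to absorb a term in $\lVert x_{k+1}-x_k\rVert^2$ |
| Theorem 8 | $1/\beta$ | One expanded square | Sum of two inequalities, weighted by the rate itself |

Table 1: **Ingredients of the three analyses.**

Carrying the EF21 error estimate over to step-size $1/\beta$ would not replace Lemma 7. Young's inequality with parameter $s>0$, together with (U) and (V), gives

$$R_{k+1}\le(1+s^{-1})\,\mathbb E\|\nabla f(x_k)\|^2+(2+s+s^{-1})\,bR_k,$$

which is weaker for every $s$. Cancelling the gradient term as above then requires $b(3+s+2/s)\le1$. This forces $b\le1/(3+2\sqrt2)<1/5$, which misses part of the range of both claims.

## 5 Conclusion

With step-size $1/\beta$, quantized gradient descent with feedback converges linearly for all $b<1/5$. Proposition 6 shows that this threshold cannot be raised for any $\kappa$, and that the rate of Theorem 8 is optimal whenever $\rho(b)\ge1-\kappa^{-1}$. Every case of the printed theorem of Kunstner [2017] is either implied by Theorem 8 or refuted by Proposition 6.

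We do not claim that the term $1-\kappa^{-1}$ is optimal. The lower bound concerns guarantees that hold for all $M$, so it leaves room for gains when many machines quantize independently. The proof relies on unbiasedness and does not cover the biased compressors treated by EF21.
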